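# Trust-region algorithms of arbitrary order: batch sizes, dimension and a Khintchine inequality for tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust-region method of Bellavia, Gurioli, Morini and Toint finds approximate minimizers of any order $q$ from random derivatives, which need only be accurate along a few directions. This paper studies how the batch size needed to obtain such derivatives by subsampling grows with the dimension $n$. It is first shown that, in the worst case, the directional condition is as expensive as accuracy in norm. It is then proved that $\mathcal O(\tau^{-2}n^{1-2/q}\log n)$ samples estimate a derivative of order $q\ge2$ to accuracy $\tau$ in norm. The best earlier dimension factor was $n^{1-1/q}$, so that $n^{2/3}$ becomes $n^{1/3}\log n$ for third derivatives. The proof extends the matrix Khintchine inequality to tensors of every order. For trust regions in the $\ell_p$ norm with $p\ge2\lceil q/2\rceil$, the corresponding inequality is optimal up to a logarithm, which proves a conjecture of Bandeira, Gopi, Jiang, Lucca and Rothvoss in that range.

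## 1 Introduction

We consider the finite-sum problem

$$\min_{x\in\mathbb R^n}f(x),\qquad f(x)=\frac1m\sum_{i=1}^mf_i(x),\qquad n\ge2,\tag{1.1}$$

where values and derivatives of $f$ are estimated by averages over random batches of components. The TR$q$NE algorithm of [5] uses random estimates to find approximate minimizers of any order $q$. Its authors observe that their accuracy conditions involve a number of directions that does not depend on $n$. They discuss subsampling only for $q=1$.

We ask two questions. *Does this directional form of accuracy save samples? How fast must the batches grow with $n$ when $q>2$?*

The answer to the first question is negative, because the directions are chosen after the batch has been seen. The second therefore concerns the norm of an average of independent random tensors. The batch size can be independent of $n$ for gradients and proportional to $\log n$ for Hessians [14]. For higher orders, the covering argument used for subsampled tensor methods [11] gives a size proportional to $n$.

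The best general bound known to us is $n^{1-1/q}$. It is due to Bandeira, Gopi, Jiang, Lucca and Rothvoss [3] and, without logarithms, to Aden-Ali [1]; see also Latała [10]. A polylogarithmic bound is conjectured in [3], where a volumetric obstruction to improving the covering argument is also described.

Our main result is that, for symmetric tensors $T_i$ of order $q\ge2$ and independent random signs $\xi_i$,

$$\mathbb E\Big\|\sum_i\xi_iT_i\Big\|\le C_q\,n^{\frac12-\frac1q}\sqrt{\log n}\;\max_{\|v_j\|=1}\Big(\sum_i\|T_i[v_1,\dots,v_{q-1}]\|^2\Big)^{1/2}.\tag{1.2}$$

For $q=2$ this is the matrix Khintchine inequality [12]. The resulting dimension factors in the batch size compare as follows.

| order | covering [11] | best earlier [1, 3] | this paper |
|---|---|---|---|
| $3$ | $n$ | $n^{2/3}$ | $n^{1/3}\log n$ |
| $4$ | $n$ | $n^{3/4}$ | $n^{1/2}\log n$ |
| $q$ | $n$ | $n^{1-1/q}$ | $n^{1-2/q}\log n$ |

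Two ideas in the proof are borrowed.

The first is to represent a polynomial by a matrix acting on many copies of its argument. It comes from the work of Kerenidis and de Wolf [9] on locally decodable codes, and also underlies the tensor PCA algorithms of [7, 15]. Its closest use is by Briët and Gopi [6], who bound Gaussian widths for sparse polynomials on the Boolean cube.

The second is to square and decouple when the order is odd. It was used for three-query codes in [2] and for all odd numbers of queries in [4, 8], where the exponent $1-2/q$ also appears.

These arguments for codes and cubes rely on sparsity: they delete heavy rows or decompose a hypergraph. Derivative tensors are dense and are controlled only in norm. Our Lemma 3.2 replaces the deletion of rows, and Lemmas 3.4 and 3.5 replace the decomposition.

We do not claim that $1-2/q$ is the optimal exponent in the Euclidean norm, where our lower bound is only $\log n$. As in [5], we count evaluations and ignore the cost of solving the subproblems.

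Section 2 recalls the algorithm and answers the first question. Section 3 proves (1.2). Section 4 derives batch sizes and treats $\ell_p$ trust regions, and Section 5 concludes.

**Basic notations.** For a tensor $S$ of order $j$, $\|S\|$ is the maximum of $|S[v_1,\dots,v_j]|$ over Euclidean unit vectors, and $\|S\|_F$ is the Frobenius norm. If $S$ is symmetric, the maximum is attained with $v_1=\dots=v_j$. Fixing all indices but one shows that, on $\mathbb R^n$,

$$\|S\|_F^2\le n^{j-1}\|S\|^2\qquad(j\ge1).\tag{1.3}$$

Square brackets also denote partial contraction, and $x^j$ inside brackets stands for $j$ copies of $x$. Thus, if $T$ is symmetric of order $q$ and $Y$ has order $a$, then $T[Y,x^j]$ has order $q-a-j$. The letter $C$ denotes positive constants that depend only on $q$ and may change from line to line.

## 2 A trust-region method with subsampled derivatives

We use the following assumptions.

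**AS.1** The $f_i$ are $q$ times continuously differentiable, and $\nabla^1f,\dots,\nabla^qf$ are Lipschitz continuous with constant $\vartheta\ge1$.

**AS.2** $f(x)\ge f_{\rm low}$ for all $x$.

**AS.3** $\|\nabla^\ell f_i(x)-\nabla^\ell f(x)\|\le\kappa$ for all $x$, all $i$ and $\ell=1,\dots,q$.

The Taylor decrement and the optimality measure of degree $j$ are

$$\Delta t_j(x,s)=-\sum_{\ell=1}^j\frac1{\ell!}\nabla^\ell f(x)[s^\ell],\qquad\phi_j^\delta(x)=\max_{\|d\|\le\delta}\Delta t_j(x,d).$$

Given $\epsilon\in(0,1)^q$, a point $x$ is a $q$-th order $(\epsilon,\delta)$-approximate minimizer if

$$\phi_j^\delta(x)\le\epsilon_j\,\delta^j/j!\qquad(j=1,\dots,q).\tag{2.1}$$

An overbar indicates that values or derivatives are replaced by batch averages. Batches are drawn independently, uniformly and with replacement.

> **Algorithm 2.1: the TR$q$NE algorithm of [5], with subsampling.**
>
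> **Step 0.** Let $\epsilon_{\min}=\min_j\epsilon_j$. Choose $x_0$, $\eta\in(0,1)$, $\varsigma\in(0,1]$, $\theta\in[\epsilon_{\min},1]$, $\gamma>1$, $r_{\max}\ge1$ and $r_0\in(\epsilon_{\min},r_{\max}]$. Put $\nu=\min[\eta/2,(1-\eta)/4]$. For $k=0,1,\dots$, perform Steps 1–3.
>
> **Step 1.** Put $\delta_k=\min[r_k,\theta]$. For $j=1,\dots,q$, estimate $\nabla^jf(x_k)$ from a batch of size $b_{k,j}$, and find $d_{k,j}$ with $\|d_{k,j}\|\le\delta_k$ and $\overline{\Delta t}_j(x_k,d_{k,j})\ge\varsigma\overline\phi{}_j^{\delta_k}(x_k)$. Leave the loop with $j_k=j$ as soon as
> $$\overline{\Delta t}_j(x_k,d_{k,j})>\frac{\varsigma\epsilon_j}{1+\nu}\frac{\delta_k^j}{j!}.\tag{2.2}$$
> If this never happens, put $j_k=q$.
>
> **Step 2.** If $r_k\le\theta$, take $s_k=d_{k,j_k}$. Otherwise take any $s_k$ with $\|s_k\|\le r_k$ and $\overline{\Delta t}_{j_k}(x_k,s_k)\ge\overline{\Delta t}_{j_k}(x_k,d_{k,j_k})$.
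>
> **Step 3.** Estimate $f(x_k)-f(x_k+s_k)$ from one batch of size $b_{k,0}$. If the estimate is at least $\eta\,\overline{\Delta t}_{j_k}(x_k,s_k)$, the iteration is successful: put $x_{k+1}=x_k+s_k$ and $r_{k+1}=\min[r_{\max},\gamma r_k]$. Otherwise put $x_{k+1}=x_k$ and $r_{k+1}=r_k/\gamma$.

### 2.1 The probabilistic setting

Consider an iteration at which (2.1) fails for $(x_k,\delta_k)$. We call the model *accurate* if (2.2) holds for $j=j_k$ and

$$\phi_{j_k}^{\delta_k}(x_k)\le\frac{1+\nu}\varsigma\,\overline{\Delta t}_{j_k}(x_k,d_{k,j_k}),\qquad\big|\Delta t_{j_k}(x_k,s_k)-\overline{\Delta t}_{j_k}(x_k,s_k)\big|\le\nu\,\overline{\Delta t}_{j_k}(x_k,s_k).\tag{2.3}$$

The event $\mathcal M_k$ of [5] implies these properties. It also imposes the first inequality of (2.3) at degrees below $j_k$, but the analysis in [5] uses those extra inequalities only to obtain (2.2). Define

$$\omega_k=\frac{\varsigma\epsilon_{\min}\delta_k^q}{(1+\nu)\,q!},\qquad\tau_{k,\ell}=\frac{\nu\,\omega_k}{2r_k^\ell}.$$

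**Lemma 2.1.** *Suppose that (2.1) fails for $(x_k,\delta_k)$ and that $\|\overline{\nabla^\ell f}(x_k)-\nabla^\ell f(x_k)\|\le\tau_{k,\ell}$ for $\ell\le j_k$. Then the model is accurate.*

**Proof.** Since $\sum_{\ell\ge1}1/\ell!<2$, the exact and estimated decrements of any degree $j\le j_k$ differ by at most $\nu\omega_k$ on the trust region.

Suppose that (2.1) fails at a degree $j\le j_k$. Then $\phi_j^{\delta_k}>(1+\nu)\omega_k$, so that $\overline\phi{}_j^{\delta_k}\ge\phi_j^{\delta_k}-\nu\omega_k>\phi_j^{\delta_k}/(1+\nu)$, and (2.2) holds at that degree. The loop in Step 1 thus ends through (2.2).

It follows that $\overline\phi{}_{j_k}^{\delta_k}(x_k)$ and $\overline{\Delta t}_{j_k}(x_k,s_k)$ both exceed $\omega_k$. This gives (2.3). □

Accuracy in norm looks much stronger than (2.3). In the worst case it is not.

**Lemma 2.2.** *Let $q\ge2$, and let $S_1,\dots,S_m$ be symmetric tensors of order $q$ on $\mathbb R^n$ with zero sum. There is a problem (1.1) in dimension $2n+1$ with the following property. If $x_k=0$ and $r_k\le\theta$, then (2.1) fails, and the model is accurate only if the average $\overline S$ of the $S_i$ over the batch of order $q$ satisfies*

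$$\|\overline S\|\le\frac{2\epsilon_q}{\varsigma(1-\nu)}.$$

**Proof.** For $(t,y,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, let

$$f_i(t,y,z)=-\big(2\epsilon_qt^q+S_i[y^q]-S_i[z^q]\big)/q!,$$

multiplied by a fixed smooth radial cut-off equal to one near the origin. Then AS.1–AS.3 hold with $\kappa\le C\max_i\|S_i\|$.

All derivatives of order below $q$ vanish at the origin. Hence $j_k=q$ and $s_k=d_{k,q}$. Moreover $\phi_q^{\delta_k}(0)=2\epsilon_q\delta_k^q/q!$ and $\overline\phi{}_q^{\delta_k}(0)\ge\|\overline S\|\delta_k^q/q!$. The second inequality of (2.3) gives $(1-\nu)\varsigma\,\overline\phi{}_q^{\delta_k}(0)\le\phi_q^{\delta_k}(0)$, which is the claim. □

For example, let the $S_i$ be the $2^n$ diagonal tensors with diagonal entries $\pm1$. For a batch of size $b$, $\|\overline S\|$ is at least the largest modulus of $n$ independent averages of $b$ signs. This maximum is of order $\min[1,\sqrt{\log n/b}\,]$. For small $\epsilon_q$, a batch of order $\epsilon_q^{-2}\log n$ is therefore necessary, so no dimension-free batch size exists when $q\ge2$.

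## 3 Worst-case sampling error

Let $T_1,\dots,T_b$ be symmetric tensors of order $q\ge2$ on $\mathbb R^n$, and let $\xi_1,\dots,\xi_b$ be independent uniform signs. Put

$$G=\sum_i\xi_iT_i,\qquad\sigma^2=\max_{\|v_j\|=1}\sum_i\|T_i[v_1,\dots,v_{q-1}]\|^2.$$

We begin with a form of the matrix Khintchine inequality in which the variance is measured only on a given set of vectors. It follows from the standard trace-exponential argument.

**Lemma 3.1.** *Let $A_1,\dots,A_b$ be real $D\times D$ matrices and let $\Psi$ be a set of unit vectors. Then*

$$\mathbb E\sup_{\psi\in\Psi}\Big|\sum_i\xi_i\,\psi^TA_i\psi\Big|\le\sqrt{\log(2D)}\;\sup_{\psi\in\Psi}\Big(\sum_i\|A_i\psi\|^2+\|A_i^T\psi\|^2\Big)^{1/2}.$$

**Proof.** Let $S_i=(A_i+A_i^T)/2$, and for $t>0$ let $Y_\pm=\pm t\sum_i\xi_iS_i-\frac{t^2}2\sum_iS_i^2$.

By [14, Corollary 3.3], a fixed symmetric matrix $H$ and a random symmetric matrix $X$ satisfy $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$. We apply this to one sign at a time, using $\log\cosh(tS_i)\preceq t^2S_i^2/2$ and the monotonicity of the trace exponential. We obtain $\mathbb E\operatorname{tr}e^{Y_\pm}\le D$. Jensen's inequality then gives $\mathbb E\max_\pm\lambda_{\max}(Y_\pm)\le\log(2D)$.

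For every unit vector $\psi$,

$$t\Big|\sum_i\xi_i\,\psi^TA_i\psi\Big|\le\max_\pm\lambda_{\max}(Y_\pm)+\frac{t^2}4\sum_i\big(\|A_i\psi\|^2+\|A_i^T\psi\|^2\big).$$

Take the supremum over $\Psi$, then the expectation, and optimize over $t$. □

We next transfer this bound to polynomials in two groups of variables. The point is that no derivative mixing the two groups appears.

**Lemma 3.2.** *Let $P_1,\dots,P_b$ be real polynomials in $(y,z)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, of degree at most $q$ in $y$ and at most $q$ in $z$. Let $d=d_1+d_2$, let $\mathcal X$ be a subset of the ball of radius $2$ about the origin, and let $N\ge1$. Then*

$$\mathbb E\sup_{\mathcal X}\Big|\sum_i\xi_iP_i\Big|\le C\sqrt{N\log(d+2)}\;\sup_{\mathcal X}\sqrt V,$$

*where*

$$V=\sum_i\sum_{j=0}^qN^{-j}\big(\|\nabla_y^jP_i\|_F^2+\|\nabla_z^jP_i\|_F^2\big).$$

**Proof.** Write vectors of $\mathbb R^{d+2}$ as $v=(v_0,v_y,v_z,v_*)$. The expression

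$$\widetilde P_i(v,v')=(2v_0)^q(2v_0')^q\,P_i\big(2v_y/v_0,\;2v_z'/v_0'\big)$$

is a polynomial, homogeneous of degree $q$ in each of $v$ and $v'$. Hence $\widetilde P_i(v,v')=\langle v^{\otimes q},B_iv'^{\otimes q}\rangle$ for some matrix $B_i$.

Let $K=\lceil N\rceil$, and let $\Pi$ be the orthogonal projector onto the symmetric tensors in $(\mathbb R^{d+2})^{\otimes(q+K)}$. Define $A_i=\Pi(B_i\otimes I)\Pi$.

To $(y,z)\in\mathcal X$ we associate $u=(\frac12,\frac y4,\frac z4,u_*)$, where $u_*\ge0$ is chosen so that $\|u\|=1$, and we put $\psi=u^{\otimes(q+K)}$. Then $\psi^TA_i\psi=P_i(y,z)$.

The symmetric tensor $A_i\psi$ represents the form $v\mapsto\widetilde P_i(v,u)\langle v,u\rangle^K$. Let $Lv=4v_y-2v_0y$, so that $Lu=0$ and $\|L\|\le6$. Taylor's formula for $P_i(\cdot,z)$ at $y$ gives

$$\widetilde P_i(v,u)=\sum_{j=0}^q\frac{(2v_0)^{q-j}}{j!}\,\nabla_y^jP_i(y,z)[(Lv)^j].$$

A symmetric tensor is determined by its form. With $e_0$ the coordinate vector of $v_0$, it follows that

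$$A_i\psi=\sum_{j=0}^q\frac{2^{q-j}}{j!}\,\Pi X_j,\qquad X_j=\big((L^T)^{\otimes j}\nabla_y^jP_i\big)\otimes e_0^{\otimes(q-j)}\otimes u^{\otimes K}.$$

Now $\|\Pi X_j\|_F^2$ is the average of $\langle X_j,\pi X_j\rangle$ over all permutations $\pi$ of the $q+K$ positions. Since $Lu=0$, this inner product vanishes whenever $\pi$ sends one of the first $j$ positions to one of the last $K$. The fraction of remaining permutations is at most $(q/(q+K))^j$. Therefore

$$\|\Pi X_j\|_F^2\le(36q/N)^j\,\|\nabla_y^jP_i\|_F^2.$$

The same argument bounds $A_i^T\psi$ by the derivatives in $z$. We conclude by Lemma 3.1 with $D=(d+2)^{q+K}$. □

For the rest of this section we assume that $\sigma\le1$, and we set

$$N=n^{1-2/q},\qquad\lambda=n^{1/q},\qquad\Lambda=\sqrt{N\log n},$$

$$\mu_0=1,\qquad\mu_j=n^{j-1}/N^j=\lambda^{2j-q}\quad(j\ge1).$$

Summing over coordinate vectors in all free positions but one, we find that all unit vectors $v_1,\dots,v_{q-j}$ satisfy

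$$N^{-j}\sum_i\|T_i[v_1,\dots,v_{q-j}]\|_F^2\le\mu_j\qquad(0\le j\le q).\tag{3.1}$$

### 3.1 Bounding the error for even orders

**Lemma 3.3.** *If $q=2h$, then $\mathbb E\|G\|\le C\Lambda$.*

**Proof.** Apply Lemma 3.2 to $P_i(y,z)=T_i[y^h,z^h]$ and $\mathcal X=\{(x,x):\|x\|=1\}$. Only derivatives of order $j\le h$ are nonzero, and $\mu_j\le1$ for these. Thus $V\le C$ by (3.1). □

### 3.2 Bounding the error for odd orders

Now let $q=2h+1$. Then

$$\mu_j\le1/\lambda\quad(1\le j\le h),\qquad\mu_{h+1}=\lambda.\tag{3.2}$$

Splitting the $q$ positions into two groups would lose a factor $\lambda$ in $V$. We work instead with $\|G[x^{2h}]\|^2$, whose positions can be split evenly.

This requires bounds on the Frobenius norms of partial contractions of $G$. At a point $x$ that depends on the signs, we cannot rule out that these norms are far above their typical size. We show that the excess can be removed by a correction of small norm, and we then treat the parameters of this correction as additional variables in Lemma 3.2.

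Let $\mathcal L\subset\mathbb R^b$ be the range of the map $Y\mapsto(\langle T_i,Y\rangle)_i$. Its dimension is at most $n^q$. Define the Euclidean spaces

$$\mathcal W_j=\mathcal L\otimes(\mathbb R^n)^{\otimes j},\qquad\mathcal W=\mathcal W_0\oplus\dots\oplus\mathcal W_h.$$

An element $w_j\in\mathcal W_j$ is a family $(w_{j,i})_{i\le b}$ of tensors of order $j$. It defines a symmetric tensor of order $q-j$,

$$U_j(w_j)=N^{-j/2}\sum_iT_i[w_{j,i}].$$

The Cauchy–Schwarz inequality and (3.1) give

$$\|U_j(w_j)\|\le\sqrt{\mu_j}\,\|w_j\|.\tag{3.3}$$

**Lemma 3.4.** *There is a function $W\ge0$ of the signs, with $\mathbb EW\le C\Lambda$, that has the following property. For every unit vector $x$ there exists $w=w(x)\in\mathcal W$, depending on the signs, such that $\|w\|\le1$ and the tensor*

$$R=G[x^h]-W\sum_{j=0}^hU_j(w_j)[x^{h-j}]$$

*of order $h+1$ satisfies*

$$N^{-a}\|R[x^{h-a}]\|_F^2\le\lambda W^2\qquad(1\le a\le h).\tag{3.4}$$

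**Proof.** Let $Z=(Z_1,\dots,Z_h)$, where $Z_a$ is a tensor of order $a+1$, and let $\|Z\|^2=\sum_a\|Z_a\|_F^2$. Define the linear maps

$$J_xZ=\sum_{a=1}^h(\lambda N^a)^{-1/2}\,Z_a\otimes x^{\otimes(h-a)},\qquad Q_xZ=\big(N^{-j/2}\,T_i[J_xZ,x^{h-j}]\big)_{j,i}\in\mathcal W.$$

We apply Lemma 3.2 with first group $(y,Z)$, second group $z$, and

$$P_i=T_i[J_yZ,z^h],\qquad\mathcal X=\big\{((x,Z),x):\|x\|=1,\ \|Z\|^2+\|Q_xZ\|^2\le1\big\}.$$

Let $W=\sup_{\mathcal X}|\sum_i\xi_iP_i|$.

On $\mathcal X$, the values of the $P_i$ and their derivatives in $z$ contribute at most $C\|Q_xZ\|^2\le C$ to $V$. For the first group we treat each term $a$ of $J_yZ$ separately. As $P_i$ is linear in $Z$, there are two cases.

*i) There are $c$ derivatives in $y$ and none in $Z$, with $1\le c\le h-a$.* Expanding its first $a$ positions in coordinates writes $Z_a$ as a sum of $n^a$ rank-one tensors whose norms add up to at most $n^{a/2}$. By the triangle inequality and (3.1), the contribution to $V$ is at most

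$$C(\lambda N^a)^{-1}n^a\mu_c=C\lambda^{2a+2c-1-q}\le C.$$

*ii) There is one derivative in $Z_a$ and there are $c$ in $y$, with $0\le c\le h-a$.* Then $a+c+1\le h+1$ positions of $T_i$ are free. By (3.1) and (3.2), the contribution is at most

$$CN^{-c-1}(\lambda N^a)^{-1}\sum_i\|T_i[x^{q-a-c-1}]\|_F^2\le C\mu_{a+c+1}/\lambda\le C.$$

Thus $V\le C$. There are at most $Cn^{h+1}$ variables, so $\mathbb EW\le C\Lambda$.

Now fix the signs and $x$. By the definition of $W$, the linear form $(Z,Q_xZ)\mapsto\langle G[x^h],J_xZ\rangle$ has norm at most $W$ on the graph of $Q_x$. Hence there is a pair $(\rho,w)$ with $\|\rho\|^2+\|w\|^2\le1$ such that

$$\langle G[x^h],J_xZ\rangle=W\langle\rho,Z\rangle+W\langle w,Q_xZ\rangle\qquad\text{for all }Z.$$

Since $\langle w,Q_xZ\rangle=\big\langle\sum_jU_j(w_j)[x^{h-j}],\,J_xZ\big\rangle$, this identity says that $J_x^TR=W\rho$. The component $a$ of $J_x^TR$ is $(\lambda N^a)^{-1/2}R[x^{h-a}]$, and (3.4) follows. □

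**Lemma 3.5.** *Let $G'=\sum_i\xi_i'T_i'$ be a second sum of the same kind, also with $\sigma\le1$, whose signs are independent of those of $G$. Then*

$$\mathbb E\max_{\|x\|=1}\big|\langle G'[x^{2h}],G[x^{2h}]\rangle\big|\le C\Lambda\,\big(\mathbb E\|G\|+\mathbb E\|G'\|+\Lambda\big).$$

**Proof.** Condition on the signs of $G$. Take $W$, $w(x)$ and $R$ from Lemma 3.4, and put $\Gamma=\|G\|+W$. For $y,z\in\mathbb R^n$ and $w,w'\in\mathcal W$, define the vector

$$H=G[y^h,z^h]-W\sum_{j=0}^hU_j(w_j)[y^{h-j},z^h]-W\sum_{j=1}^hU_j(w_j')[y^h,z^{h-j}].$$

Note that the term $j=0$ is subtracted only once. We apply Lemma 3.2 with groups $(y,w)$ and $(z,w')$ to

$$P_i=\langle T_i'[y^h,z^h],H\rangle,\qquad\mathcal X=\big\{\big((x,w(x)),(x,w(x))\big):\|x\|=1\big\}.$$

By (3.2) and (3.3), on $\mathcal X$ we have

$$\|H-G[x^{2h}]\|\le CW,\qquad\|H\|\le C\Gamma.\tag{3.5}$$

Let $\nabla$ denote differentiation in the first group. We claim that, on $\mathcal X$,

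$$N^{-c}\|\nabla^cH\|_F^2\le C\lambda W^2\qquad(c\ge1),\tag{3.6}$$

$$N^{-c}\|\nabla^c\langle v,H\rangle\|_F^2\le C\Gamma^2\qquad(c\ge0,\ \|v\|=1).\tag{3.7}$$

The case $c=0$ of (3.7) is contained in (3.5). For $c\ge1$, since $H$ is affine in $w$, there are again two cases.

*i) All $c$ derivatives are in $y$, so that $c\le h$.* When $z=x$ and $w=w'=w(x)$,

$$H=R[y^h]-W\sum_{j=1}^hU_j(w_j)[y^{h-j},x^h].\tag{3.8}$$

The first term satisfies (3.6) by (3.4). The derivative of term $j$ vanishes unless $j+c\le h$. In that case it is a tensor of order $c+1$, of norm at most $CW\sqrt{\mu_j}$. By (1.3), and because $j\ge1$, its contribution to (3.6) is at most

$$CN^{-c}n^cW^2\mu_j=CW^2\lambda^{2c+2j-q}\le CW^2.$$

Next, $\nabla_y^c\langle v,H\rangle$ has order $c$ and norm at most $C\Gamma$. Its contribution to (3.7) is therefore at most $C\Gamma^2\mu_c\le C\Gamma^2$.

*ii) One derivative is in $w_j$ and $c-1$ are in $y$, so that $j+c\le h+1$.* Up to a constant factor, the derivative is the family $(WN^{-j/2}T_i[x^{q-j-c}])_i$. By (3.1) and (3.2), its contribution to (3.6) is at most $CW^2\mu_{j+c}\le C\lambda W^2$. After contraction with $v$, its contribution to (3.7) is at most $CW^2\mu_{j+c-1}/N\le CW^2$.

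This proves the claim.

By Leibniz's rule, each derivative tensor of $P_i$ in the first group is a sum of at most $C$ terms. Up to a constant and a permutation of indices, each term is the contraction of $T_i'[x^{2h-a}]$ with $\nabla^cH$ along the vector index of $H$, for some $0\le a\le h$. Its weight in $V$ is $N^{-a-c}$.

If $a=0$, then (3.7) bounds the contribution to $V$ by

$$C\Gamma^2\sum_i\|T_i'[x^{2h}]\|^2\le C\Gamma^2.$$

If $a\ge1$, then (3.1) and (3.2) give, for every vector $v$,

$$N^{-a}\sum_i\|T_i'[v,x^{2h-a}]\|_F^2\le\|v\|^2/\lambda.$$

We sum this inequality as $v$ runs over the partial derivatives of $H$ of order $c$. The contribution to $V$ is then at most $C\lambda^{-1}N^{-c}\|\nabla^cH\|_F^2$. This is at most $C\Gamma^2$, by (3.5) if $c=0$ and by (3.6) otherwise.

The second group is treated in the same way. Indeed, when $y=x$ and $w=w'=w(x)$, the vector $H$ is given by (3.8) with $z$ in place of $y$, and its derivatives in $w_j'$ are those of case ii).

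Thus $V\le C\Gamma^2$ on $\mathcal X$. There are at most $Cn^{q+h}$ variables. Lemma 3.2 and (3.5) yield

$$\mathbb E_{\xi'}\max_{\|x\|=1}\big|\langle G'[x^{2h}],G[x^{2h}]\rangle\big|\le C\Lambda\Gamma+CW\,\mathbb E\|G'\|.$$

Taking the expectation over the signs of $G$ completes the proof. □

The two parities together give the inequality announced in (1.2).

**Theorem 3.6.** *For every $q\ge2$ there is a constant $C_q$ such that, for all $n\ge2$ and all symmetric tensors $T_1,\dots,T_b$ of order $q$ on $\mathbb R^n$,*

$$\mathbb E\Big\|\sum_i\xi_iT_i\Big\|\le C_q\,n^{\frac12-\frac1q}\sqrt{\log n}\;\sigma\le C_q\,n^{\frac12-\frac1q}\sqrt{\log n}\,\Big(\sum_i\|T_i\|^2\Big)^{1/2}.$$

**Proof.** The second inequality is immediate. For the first, we may assume that $\sigma=1$, and by Lemma 3.3 that $q=2h+1$.

Let $I$ be a uniformly random subset of $\{1,\dots,b\}$, and let $G_I=\sum_{i\in I}\xi_iT_i$. An ordered pair of distinct indices belongs to $I\times I^c$ with probability $1/4$. Hence

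$$\|G[x^{2h}]\|^2=\sum_i\|T_i[x^{2h}]\|^2+4\,\mathbb E_I\langle G_I[x^{2h}],G_{I^c}[x^{2h}]\rangle.$$

The maximum of the left-hand side over unit vectors is $\|G\|^2$, and the first sum is at most one.

Put $M=\mathbb E\|G\|$. For fixed $I$, the sums $G_I$ and $G_{I^c}$ are independent, and their expected norms are at most $M$ by Jensen's inequality. Lemma 3.5 therefore gives

$$M^2\le\mathbb E\|G\|^2\le1+C\Lambda(2M+\Lambda).$$

Since $\Lambda^2\ge\log2$, it follows that $M\le C\Lambda$. □

## 4 Application to subsampling

### 4.1 Batch sizes for the TR$q$NE algorithm

Define the dimension factors

$$\chi_1=1,\qquad\chi_\ell=n^{1-2/\ell}\log n\quad(\ell\ge2).$$

**Theorem 4.1.** *Suppose that AS.1 and AS.3 hold, and let $\alpha_k\in(0,1)$. There is a constant $\beta_q\ge1$, depending only on $q$, such that the choice*

$$b_{k,\ell}=\Big\lceil\beta_q\,\frac{\kappa^2}{\tau_{k,\ell}^2}\Big(\chi_\ell+\log\frac1{\alpha_k}\Big)\Big\rceil\tag{4.1}$$

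*gives $\|\overline{\nabla^\ell f}(x_k)-\nabla^\ell f(x_k)\|\le\tau_{k,\ell}$ with probability at least $1-\alpha_k$, conditionally on the past. In particular, if (2.1) fails at iteration $k$, the model is accurate with conditional probability at least $1-q\alpha_k$.*

**Proof.** The error is the average of $b=b_{k,\ell}$ independent centred symmetric tensors of norm at most $\kappa$. Its expected norm is at most $C\kappa\sqrt{\chi_\ell/b}$. For $\ell=1$ this follows by computing the second moment, and for $\ell\ge2$ by symmetrization and Theorem 3.6.

Changing one sample changes the norm by at most $2\kappa/b$. By the bounded differences inequality, the norm exceeds its mean by more than $\kappa\sqrt{2\log(1/\alpha_k)/b}$ with probability at most $\alpha_k$. This proves the first claim, and the second follows from Lemma 2.1. □

We now count the samples used in a complete run. Let $N_\epsilon$ be the first $k$ for which $(x_k,\delta_k)$ satisfies (2.1). The order of the iteration bound below is that of [5]; what is new is the dependence of the sample count on $n$.

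**Theorem 4.2.** *Suppose that AS.1–AS.3 hold, and let $\alpha\in(0,\frac12]$. Use (4.1) with $\alpha_k=\alpha/((q+1)(k+1)(k+2))$, and take $b_{k,0}=b_{k,1}$. Then, with probability at least $1-\alpha$, we have $N_\epsilon=\mathcal O(\epsilon_{\min}^{-(q+1)})$, and the number of component derivatives of order $\ell$ evaluated before iteration $N_\epsilon$ is*

$$\mathcal O\Big(\epsilon_{\min}^{-(q+1)-2(q+1-\ell)}\Big(\chi_\ell+\log\frac1{\alpha\epsilon_{\min}}\Big)\Big).$$

*The implied constants depend only on $q$, $\vartheta$, $\kappa$, $f(x_0)-f_{\rm low}$, $\eta$, $\varsigma$, $\theta$, $\gamma$ and $r_{\max}$.*

**Proof.** Given $s_k$, each term sampled in Step 3 has a centred error of modulus at most $\kappa r_k$. By Hoeffding's inequality, the estimated decrease is within $2r_k\tau_{k,1}=\nu\omega_k$ of the true one with probability at least $1-\alpha_k$. By a union bound, with probability at least $1-\alpha$ this estimate and those of Theorem 4.1 hold at all iterations. We argue on that event, for $k<N_\epsilon$.

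Let $\bar r=\varsigma(1-\eta)\epsilon_{\min}/((1+\nu)\vartheta)$, and suppose that $r_k\le\bar r$. Then $\delta_k=r_k$. By (2.2), the Taylor remainder is at most

$$\frac{\vartheta\,r_k^{j_k+1}}{(j_k+1)!}\le\frac{1-\eta}2\,\overline{\Delta t}_{j_k}(x_k,s_k).$$

The model error and the error in Step 3 are each at most $\nu\,\overline{\Delta t}_{j_k}(x_k,s_k)$. Since $2\nu\le(1-\eta)/2$, the iteration is successful.

It follows that $r_k\ge\bar r/\gamma$ for $k\le N_\epsilon$, and hence that

$$\omega_k\ge\omega_*:=\frac{\varsigma\epsilon_{\min}(\bar r/\gamma)^q}{(1+\nu)\,q!}.$$

Each successful iteration decreases $f$ by at least $(\eta-\nu)\omega_*\ge\eta\omega_*/2$. The number of unsuccessful iterations exceeds that of successful ones by at most $1+\log_\gamma(r_0/\bar r)$. Therefore

$$N_\epsilon\le\frac{4(f(x_0)-f_{\rm low})}{\eta\,\omega_*}+\log_\gamma\frac{r_0}{\bar r}+1.$$

Finally, $r_k\le\delta_kr_{\max}/\theta$, so $\tau_{k,\ell}$ is at least a constant multiple of $\epsilon_{\min}^{q+1-\ell}$. Summing (4.1) over $k<N_\epsilon$ gives the result. □

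For $q=3$ and small radii, the gradient batch is of order $\epsilon_{\min}^{-6}$ and the third-derivative batch is of order $\epsilon_{\min}^{-2}n^{1/3}$, up to logarithms. The third-derivative batch is thus the smaller of the two until $n$ reaches about $\epsilon_{\min}^{-12}$. With the bounds of [1, 3], this threshold is $\epsilon_{\min}^{-6}$.

### 4.2 Trust regions in other norms

If the trust region is a ball in the $\ell_p$ norm, for instance a box, then the error in a Taylor decrement is controlled by the norm

$$\|T\|_{(p)}=\max_{\|v_j\|_p\le1}|T[v_1,\dots,v_q]|.$$

Up to logarithmic factors, the following bound was conjectured in [3] for all $p\ge2$, and proved there for $p\ge2q$.

**Theorem 4.3.** *Let $q\ge2$ and $2\lceil q/2\rceil\le p\le\infty$. All symmetric tensors $T_1,\dots,T_b$ of order $q$ on $\mathbb R^n$ satisfy*

$$\mathbb E\Big\|\sum_i\xi_iT_i\Big\|_{(p)}\le C\,n^{\frac12-\frac1p}\sqrt{\log n}\,\Big(\sum_i\|T_i\|_{(p)}^2\Big)^{1/2}.$$

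*The exponent of $n$ cannot be reduced.*

**Proof.** We use the multilinear Hardy–Littlewood inequality of Praciano-Pereira [13]. It states that, if $S$ has order $j$ and $p\ge2j$, the entries of $S$ have $\ell_s$ norm at most $C_j\|S\|_{(p)}$, where $s=2j/(j+1-2j/p)$. Since $s\le2$, it gives $\|S\|_F\le C_j\|S\|_{(p)}$.

Put $h=\lceil q/2\rceil$ and $N=n^{1-2/p}$, so that $\|x\|\le\sqrt N$ whenever $\|x\|_p\le1$. Apply Lemma 3.2 to

$$P_i(y,z)=N^{q/2}\,T_i[y^h,z^{q-h}],\qquad\mathcal X=\{(x,x)/\sqrt N:\|x\|_p\le1\}.$$

On $\mathcal X$,

$$V\le C\sum_i\sum_{j=0}^h\|T_i[x^{q-j}]\|_F^2\le C\sum_i\|T_i\|_{(p)}^2.$$

By polarization, $\|G\|_{(p)}\le C\max_{\|x\|_p\le1}|G[x^q]|$. This proves the inequality.

For the last claim, define $T_i$ by $T_i[x^q]=x_1^{q-1}x_i$ for $i=2,\dots,n$. Then $\|T_i\|_{(p)}\le1$. Taking $x_1=2^{-1/p}$ and $x_i=\xi_i(2n-2)^{-1/p}$ gives $\|G\|_{(p)}\ge2^{-q/p}(n-1)^{1-1/p}$, whereas $(\sum_i\|T_i\|_{(p)}^2)^{1/2}\le(n-1)^{1/2}$. □

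If AS.3 holds in the norm $\|\cdot\|_{(p)}$, the proof of Theorem 4.1 now shows that $\mathcal O(\kappa^2\tau^{-2}n^{1-2/p}\log n)$ samples estimate $\nabla^qf$ to accuracy $\tau$ in that norm, with any fixed confidence.

## 5 Conclusions and perspectives

The accuracy conditions of [5] involve only a few directions, but under subsampling they are, in the worst case, as demanding as accuracy in norm. We have shown that this accuracy can be obtained at order $q$ with a dimension factor $n^{1-2/q}\log n$, which improves on $n^{1-1/q}$ and reduces to the matrix bound when $q=2$. For $\ell_p$ trust regions with $p\ge2\lceil q/2\rceil$, the underlying inequality has the optimal exponent.

In the Euclidean norm with $q\ge3$, the gap between $\log n$ and $n^{1-2/q}\log n$ remains open. By Lemmas 2.1 and 2.2, closing it for the trust-region accuracy condition amounts to closing it for averages of random tensors. Our proof uses the tensors only through the variance parameter $\sigma$, so further progress may have to use the bound on each individual $\|T_i\|$.
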